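# Quantum Entanglement Can Cut the Update and Repair Bandwidth of MDS Codes by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement among helper nodes is known to halve the bandwidth of certain updates and repairs in MDS-coded storage. We show that no constant bounds the gain when all $n-1$ other nodes may help. First, there exist systematic binary $(n,k)$ MDS array codes, with rate tending to one and $\alpha$ bits per node, in which the oblivious update of any node after a single-bit change costs $\Theta(k\log\alpha)$ bits classically but $\Theta(k\log\log\alpha)$ qubits in one round with entanglement. The quantum protocol never errs. The classical lower bound allows nonlinear operations, shared randomness, interaction and error $1/3$. Second, for every $\varepsilon>0$ there is a linear MDS code in which entangled helpers repair one designated node by sending an $\varepsilon$ fraction of the file size. Every one-round classical repair of that node downloads at least $1/400$ of the file size, however many stripes are processed jointly. Both families are specially constructed and are not explicit. The protocols evaluate many parity checks in superposition, chosen so that each helper sees few distinct coefficients.

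## 1 Introduction

In an $(n,k)$ MDS storage system, a node that misses a modification of the file must refresh its share from the other nodes. The update is *oblivious* if no node knows what was modified. Nakkiran, Shah and Rashmi [1] introduced this problem. For one changed symbol and $k$ helpers, they showed that two field symbols per helper are necessary, and that two suffice for suitable codes.

Dubey [2] observed that entangled helpers can deliver two symbols per qudit, adapting the repair protocols of Hu, Nomeir, Aytekin and Ulukus [3, 4]. These protocols encode with Pauli operators, which limits their gain to a factor of two (Section 7.1). Dubey's third open question asks what happens with more than $k$ helpers.

**Our contribution.** With more than $k$ helpers, the gain can be arbitrarily large. For single-symbol updates, the download per helper can drop exponentially.

**Theorem 1 (Main result).** *For every sufficiently large integer $T$ there is a systematic binary linear $(n,k)$ MDS array code with*
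$$n=4^T,\qquad n-k=\lceil n/T^2\rceil,\qquad \alpha=2n^2$$
*such that the following holds for every stale node, when at most one file bit changes and all other nodes may help.*

1. *The optimal classical bandwidth is $\Theta(k\log\alpha)$. The lower bound holds for interactive protocols with shared randomness and error $1/3$.*
2. *The optimal one-round entanglement-assisted bandwidth is $\Theta(k\log\log\alpha)$. It is attained with zero error, and the lower bound holds for error $1/3$.*

An unbounded gain also occurs for ordinary repair, and it survives joint coding over any number of stripes. Below, $U_t$ is the set of changes that $t$ modified symbols can cause in the stale share.

**Theorem 2 (Repair, and any number of changed symbols).** *For every integer $a\ge2$ and prime $q>2^{a+1}$ there is an $\mathbb F_q$-linear MDS code with $n-k=2^a$ and a designated node $s$ with the following properties. Interleave the code $\ell$ times, let $\alpha$ be the resulting node size, and let all other nodes help.*

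1. *For every $\ell\ge1$, each one-round classical protocol that repairs $s$ with error at most $1/3$ downloads at least $\frac1{400}k\alpha\log q$ bits. A zero-error entanglement-assisted protocol downloads at most $\frac{6\log a}{a}k\alpha\log q$ qubits.*
2. *For all large $\ell$ there is a systematic encoder such that, for every $t\ge1$, the corresponding bounds for updating $s$ after $t$ changes are $\frac1{400}k\log|U_t|$ and $\frac{24\log a}{a}k\log|U_t|$.*

**Key insight.** The stale node learns about its share through a collection of parity checks. In a classical linear protocol, a helper pays for the *dimension spanned* by its coefficient vectors in those checks. If the checks are evaluated in superposition, it pays only the *logarithm of the number* of distinct coefficient vectors. We build MDS codes on which these quantities are far apart, and prove that no classical protocol closes the gap.

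**Related work.** Prakash and Médard [5] studied classical updates with several changed symbols. Guruswami and Wootters [6] described linear repair through dual codewords, and Lemma 2 is a quantum counterpart of their description. Nonlinear repair can beat linear repair [7], so a separation needs a converse for all classical protocols. Sun [8] proved such converses for $(4,2)$ codes, partly through sumset inequalities. Our first classical converse combines the Fourier method for leakage resilience [9] with the use of Chang's lemma in [10]. Our second rests on the polynomial Freiman–Ruzsa theorem [11].

On the quantum side, Yao and Jafar [12] studied distributed superdense coding for sums. Our protocol is a Bernstein–Vazirani query [13] whose phase is accumulated by many parties, as in the work of Buhrman, van Dam, Høyer and Tapp [14]. That paper already gives a logarithmic-factor gain for a promise problem on sums modulo a power of two. Large gains are also known for other communication tasks [15] and for multiple-access channels with state [16]. To our knowledge, no unbounded gain was known for updating or repairing an MDS code.

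**Paper organization.** Sections 2 and 3 give the model and the classical baseline, and Section 4 a small example. Sections 5 and 6 prove Theorem 1. Section 7 discusses the mechanism and proves Theorem 2. Section 8 lists open questions.

## 2 Problem Formulation

### 2.1 Storage Code

Let $q$ be prime and $\omega=e^{2\pi i/q}$. Logarithms are binary. A file $m\in\mathbb F_q^B$, with $B=\alpha k$, is stored as shares $\Gamma_im\in\mathbb F_q^\alpha$, any $k$ of which determine $m$. Write $\mathcal C$ for the code and $r=n-k$. The encoder is *systematic* if $k$ nodes store the $k$ blocks of $m$. The *$\ell$-fold interleaving* of $\mathcal C$ is the direct sum of $\ell$ copies, called stripes.

The dual code is
$$\mathcal C^\perp=\Big\{\lambda\in(\mathbb F_q^\alpha)^n:\ \sum_i\lambda_i\cdot c_i=0\ \text{ for all }c\in\mathcal C\Big\}.$$
It is also MDS: restriction to any $r$ nodes is a bijection onto $(\mathbb F_q^\alpha)^r$. For $W\subseteq\mathcal C^\perp$, put $W_i=\{\lambda_i:\lambda\in W\}$.

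When shares are vectors over an extension field $K$, we use the pairing $\operatorname{Tr}_{K/\mathbb F_q}(\lambda_i\cdot c_i)$. For a $K$-linear code this gives the usual dual. A change of basis inside a node affects neither bandwidths nor the dimensions $\dim W_i$.

### 2.2 Oblivious Update Problem

The file changes from $m$ to $m+e$, where $e$ has Hamming weight at most $t$. Let $c$ be the new codeword. Each helper $i\ne s$ holds only $c_i$. The stale node $s$ holds $y=c_s-u$, where
$$u=\Gamma_se\in U=U_t:=\{\Gamma_se:\operatorname{wt}(e)\le t\}.$$
It must find $c_s$, or equivalently $u$. Since $\Gamma_s$ has rank $\alpha$, we have $|U_1|>\alpha$ and $U_\alpha=\mathbb F_q^\alpha$. *Repair* means finding $c_s$ without $y$, so lower bounds for $t=\alpha$ apply to repair.

Classical protocols may be nonlinear and may use shared randomness. In a *one-round* protocol, each helper sends one message that depends on its own share, and the bandwidth is the sum of the logarithms of the alphabet sizes. In an *interactive* protocol, all nodes write bits on a common blackboard. The bandwidth is then the worst-case number of bits written by helpers, so the stale node speaks for free.

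Error bounds must hold for every $m$ and $e$. Our converses use the *uniform instance*, in which $c\in\mathcal C$ and $u\in U$ are independent and uniform.

### 2.3 Entanglement-Assisted Model

We use the model of [2, 4]. The helpers share a state that does not depend on the data. Helper $i$ applies an operation depending on $c_i$ and sends a system of dimension $D_i$. The stale node measures what it receives.

**Bandwidth accounting.** The cost is $\sum_{i\ne s}\log D_i$ qubits. As in [2, 4], distributing the shared state is not charged.

## 3 Classical Baseline

The standard protocol sends a linear hash of the new share [1, 5].

**Lemma 1 (Linear hashing).** *Every linear MDS code has a zero-error one-round classical update protocol of bandwidth at most $k(2\log|U|+\log q)$.*

*Proof.* Let $j$ be least with $q^j\ge|U|^2$. A random linear map $\eta:\mathbb F_q^\alpha\to\mathbb F_q^j$ is injective on $U$ with positive probability. The value $\eta(c_s)$ is a sum of linear functions of $k$ other shares, and each of those helpers sends its summand. The stale node computes $\eta(c_s)-\eta(y)=\eta(u)$. ∎

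The classical bound $\alpha k\log q$ stated in [2] does not hold in general for single-symbol changes with $\alpha>2$, since [1, Theorem 5] achieves $2k\log q$ for every $\alpha$ over large fields. The counting behind it treats all $q^\alpha$ new shares as possible. We do not use the converses of [2].

## 4 Illustrative Example: $(n,k)=(4,2)$

### 4.1 Setup

Over $\mathbb F_3$, let the shares satisfy $c_3=c_1+c_2$ and $c_4=c_1-c_2$. Node 4 is stale. Consider the identities
$$0\cdot c_4=0,\qquad c_4=c_1-c_2,\qquad 2c_4=c_1+c_3 .$$
The coefficient of $c_4$ takes three values, but the coefficient of each helper takes only two. This is Ruzsa's three-point example for the sum-difference problem (see [17]).

### 4.2 Protocol

The helpers share $(|000\rangle+|110\rangle+|101\rangle)/\sqrt3$. They multiply their $|1\rangle$ components by $\omega^{c_1}$, $\omega^{-c_2}$ and $\omega^{c_3}$ respectively, and send their qubits. Node 4 receives
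$$\tfrac1{\sqrt3}\big(|000\rangle+\omega^{c_4}|110\rangle+\omega^{2c_4}|101\rangle\big).$$

### 4.3 Properties

The three possible states are orthogonal, so three qubits deliver $c_4$ exactly. Zero-error one-round classical repair of this code needs $2\log3\approx3.17$ bits per stripe [8]. The saving is small, but it does not come from superdense coding. We now amplify it.

## 5 General Achievability

Throughout Sections 5 and 6, $T$ is large, $n,r,\alpha$ are as in Theorem 1 unless stated otherwise, and
$$Z=\{0,1\}^T,\qquad L=T^3,\qquad b=2n,\qquad K=\mathbb F_{2^b}.$$
Dimensions are over $\mathbb F_2$.

**Theorem 3 (Achievability).** *There is a systematic binary linear MDS code with these parameters such that:*

**(A)** *for $t=1$, every node has a zero-error entanglement-assisted update protocol of bandwidth at most $45\,n\log T$;*

**(B)** *every subspace $W\subseteq\mathcal C^\perp$ with $\dim W\le T$ satisfies $\sum_i\dim W_i\ge\frac n8\dim W$.*

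Property (B) will drive the classical converse. We begin with the protocol, which applies to every linear MDS code.

**Lemma 2 (Parity checks in superposition).** *Let $\Lambda\subseteq\mathcal C^\perp$ be a set such that $\lambda\mapsto\lambda_s$ is a bijection from $\Lambda$ onto a subspace $S$. Then node $s$ can learn $\sigma\cdot c_s$ for all $\sigma\in S$, with zero error and bandwidth $\sum_{i\ne s}\log|\Lambda_i|$.*

*Proof.* Helper $i$ has a register with an orthonormal basis indexed by $\Lambda_i$. For $\lambda\in\Lambda$ with $\lambda_s=\sigma$, write $|\bar\sigma\rangle=\bigotimes_{i\ne s}|\lambda_i\rangle$. These vectors are orthonormal, because $n-1\ge r$ coordinates determine a dual codeword.

The helpers share $|S|^{-1/2}\sum_\sigma|\bar\sigma\rangle$. Helper $i$ applies $|v\rangle\mapsto\omega^{-v\cdot c_i}|v\rangle$ and sends its register. Since $\sum_{i\ne s}\lambda_i\cdot c_i=-\lambda_s\cdot c_s$, the received state is
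$$|S|^{-1/2}\sum_{\sigma\in S}\omega^{\sigma\cdot c_s}|\bar\sigma\rangle .$$
Distinct linear functionals on $S$ give orthogonal states. ∎

For a map $h:Z\to[L]$, let $F_h$ be the $L\times Z$ matrix with a one in each position $(h(z),z)$ and zeros elsewhere. For any vector space $E$, it maps $E^Z$ to $E^L$ by summing over the fibres of $h$.

**Lemma 3 (Random partitions).** *There are maps $h_1,\dots,h_{n-1}:Z\to[L]$ whose matrices $F_i=F_{h_i}$ satisfy the following.*

*(a) Every nonzero $v\in\mathbb F_2^Z$ has $F_iv=0$ for fewer than $r-2^T$ indices $i$.*

*(b) For every binary vector space $E$ and subspace $W\subseteq E^Z$ with $\dim W\le T$, at least $n/3$ indices have $\dim F_i(W)\ge\frac12\dim W$.*

*Proof.* Choose the maps independently and uniformly.

(a) Fix $v$ and a point $z$ of its support. Given the other values of $h$, at most one value of $h(z)$ makes $F_hv=0$. So the expected number of such indices is at most $n/T^3$. Since $r-2^T\ge n/(2T^2)$, the Chernoff bound gives failure probability at most $2^{-n/(2T^2)}$. A union bound over the $2^{2^T}$ vectors succeeds.

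(b) Some linear map $E\to\mathbb F_2^T$, applied entrywise, is injective on $W$, and it commutes with every $F_h$. We may therefore take $E=\mathbb F_2^T$, which leaves at most $2^{T^22^T}$ subspaces.

Fix $W$. Choose $Z_0\subseteq Z$ of size at most $T$ such that restriction to $Z_0$ is injective on $W$. Let $h$ be uniform, and obtain $h'$ by resampling its values on $Z_0$. With probability at least $1-2T^2/L$, the $2|Z_0|$ values $h(z),h'(z)$ for $z\in Z_0$ are distinct. In that case, entry $h(z)$ of $(F_h-F_{h'})v$ equals $v_z$ for each $z\in Z_0$. Thus $F_h-F_{h'}$ is injective on $W$, and
$$\dim F_h(W)+\dim F_{h'}(W)\ge\dim W.$$
The maps $h$ and $h'$ have the same law, so $\dim F_h(W)\ge\frac12\dim W$ with probability at least $\frac12(1-2/T)\ge0.45$. By Hoeffding's inequality, (b) fails for this $W$ with probability $e^{-\Omega(n)}$. The union bound succeeds because $T^22^T=o(n)$. ∎

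**Lemma 4 (Base code).** *There is a $K$-linear $(n,k)$ MDS code $\mathcal C_0\subseteq K^n$ with property (B), and a set $\Lambda\subseteq\mathcal C_0^\perp$, such that $\lambda\mapsto\lambda_n$ is a bijection from $\Lambda$ onto a subspace of dimension $15T$, and $|\Lambda_i|\le L^{15}$ for all $i<n$.*

*Proof.* Write $K=\mathbb F_2(\xi)$ and $\varphi(z)=\sum_{j=1}^Tz_j\xi^{j-1}$. Identify $K^r$ with $K^Z\times K^{r-2^T}$. Take parity-check columns
$$p_i=(F_i^{\mathsf T}\theta_i,\ g_i)\quad(i<n),\qquad p_n=\big((\varphi(z))_{z\in Z},\ g_n\big),$$
where all $\theta_i\in K^L$ and $g_i\in K^{r-2^T}$ are independent and uniform. The dual codewords are $(w\cdot p_i)_i$ for $w\in K^r$.

**Step 1: MDS property.** Fix $r$ columns. We select $2^T$ of them with $i<n$, and one row of $F_i$ for each, so that the selected rows are independent. Suppose fewer than $2^T$ have been selected. Some nonzero $v\in\mathbb F_2^Z$ is orthogonal to the selected rows. At least $r-2^T$ eligible columns remain, so Lemma 3(a) supplies a row not orthogonal to $v$, and the selection continues.

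For the selected columns, let $\theta_i$ be the unit vector that picks the selected row, and set $g_i=0$. Let the other $g_i$ form an identity matrix. The resulting $r\times r$ matrix is invertible. Hence the determinant is a nonzero polynomial of degree at most $r$ in the random entries. By the Schwartz–Zippel lemma, the code fails to be MDS with probability at most $2^nr/2^b=o(1)$.

**Step 2: Property (B).** Fix a binary subspace $W\subseteq K^r$ of dimension at most $T$. Put $Q_i(v,v')=(F_iv,v')$, so that $w\cdot p_i=Q_i(w)\cdot(\theta_i,g_i)$. With $W^0=\{v:(v,0)\in W\}$, we have
$$\dim Q_i(W)\ge\dim W-\dim W^0+\dim F_i(W^0).$$
By Lemma 3(b), this is at least $\frac12\dim W$ for at least $n/3$ indices.

The random form $(\theta_i,g_i)$ fails to be injective on $Q_i(W)$ with probability at most $2^{T-b}$, independently for each $i$. The probability that some $W$ suffers at least $n/12$ failures is at most
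$$2^{rbT}\cdot2^n\cdot2^{-(b-T)n/12}=o(1),$$
because $rT\le2n/T$. Otherwise, every $W$ keeps at least half its dimension at $n/4$ or more nodes. This gives (B).

**Step 3: The set $\Lambda$.** Let $\delta_z\in K^Z$ be the unit vector at $z$. Use the dual codewords given by
$$w=\Big(\sum_{j=0}^{14}\xi^{jT}\delta_{z^{(j)}},\ 0\Big),\qquad z^{(0)},\dots,z^{(14)}\in Z.$$
Coordinate $n$ equals $\sum_j\xi^{jT}\varphi(z^{(j)})$, which runs bijectively over the span of $1,\xi,\dots,\xi^{15T-1}$. Coordinate $i<n$ depends only on the fifteen values $h_i(z^{(j)})$. ∎

*Proof of Theorem 3.* **Code.** Let $\mathcal C$ be the direct sum of the $n$ cyclic shifts of $\mathcal C_0$, where summand $j$ has its special coordinate at node $j$. This code is MDS with $\alpha=nb=2n^2$.

To check (B), let $W^{\ge j}$ consist of the words of $W$ that vanish in all summands before $j$. Let $W^j$ be its projection to summand $j$. Then $\sum_j\dim W^j=\dim W$, and
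$$\dim(W^{\ge j})_i\ge\dim(W^j)_i+\dim(W^{\ge j+1})_i .$$
So $\dim W_i\ge\sum_j\dim(W^j)_i$, and (B) follows from Lemma 4.

**Protocol.** Apply Lemma 2 to summand $s$. Node $s$ learns $\eta_s(c_s)$ for a fixed surjective linear map $\eta_s:\mathbb F_2^\alpha\to\mathbb F_2^{15T}$. The cost is at most $15n\log L=45\,n\log T$. It remains to make every $\eta_s$ injective on the possible changes at node $s$.

**Encoder.** Choose independent uniform $M_1,\dots,M_k\in\mathrm{GL}_\alpha(\mathbb F_2)$. Encode $(m_1,\dots,m_k)$ as the codeword with $c_i=M_im_i$ for $i\le k$. After a change of basis at these nodes, the encoder is systematic.

Fix a node $s$ and a nonzero $e=(e_1,\dots,e_k)$ of weight at most two.

- If $s\le k$, then $\Gamma_se=M_se_s$ is either zero or a uniform nonzero vector.
- If $s>k$, the MDS property makes $\Gamma_se$ a sum of invertible images of the $M_ie_i$. At least one term is a uniform nonzero vector independent of the others.

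In both cases, the event that $\Gamma_se\ne0$ and $\eta_s(\Gamma_se)=0$ has probability at most $2^{1-15T}$. There are at most $nB^2\le2^{14T+2}$ pairs $(s,e)$, so some encoder avoids all these events. For that encoder, $\eta_s(c_s)-\eta_s(y)$ determines $u$ at every node. ∎

## 6 Converse

**Theorem 4 (Classical converse).** *For the codes of Theorem 3 and any stale node, every interactive classical protocol for $t=1$ with error at most $1/3$ has bandwidth greater than $nT/6400-2$.*

For nonempty $A\subseteq\mathbb F_2^\alpha$, write $\widehat A(v)=\mathbb E_{x\in A}(-1)^{v\cdot x}$. If $A$ has density $\delta$, Parseval's identity gives $\sum_v\widehat A(v)^2=1/\delta$. Chang's inequality, in the form proved in [18], states that $\sum_j\widehat A(v_j)^2\le2\ln(1/\delta)$ for linearly independent $v_j$.

*Proof.* Suppose the bandwidth is at most $C=nT/6400-2$. Fix the randomness so that the protocol succeeds on the uniform instance with probability at least $2/3$. Run it on arbitrary tuples of shares, stopping before the helpers exceed $C$ bits.

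**Step 1: Boxes.** For each $y$, the transcripts partition $(\mathbb F_2^\alpha)^{n-1}$ into at most $2^C$ boxes $A=\prod_{i\ne s}A_i$. The guess for $u$ is constant on each box. Let $\delta_i$ be the density of $A_i$.

Fix a set $J$ of $k-1$ helpers. Call a box *good* if $\prod_{i\in J}\delta_i\ge2^{-C-2}$. Given $u$ and $y$, the shares in $J$ are independent and uniform. So the realized box is good with probability at least $3/4$.

**Step 2: A Fourier bound.** We claim that every good box satisfies
$$\sum_{\lambda\in\mathcal C^\perp}\ \prod_{i\ne s}|\widehat A_i(\lambda_i)|\le2^T+1. \tag{1}$$

Let $J'=\{i\in J:\delta_i\ge2^{-T/100}\}$. At most $n/64+r+1$ nodes lie outside $J'$. For $i\in J'$, let $V_i$ be the span of the vectors $v$ with $|\widehat A_i(v)|\ge1/2$. Chang's inequality gives $\dim V_i\le0.06\,T$. For all other nodes set $V_i=0$. Call $\lambda$ *heavy* if $\lambda_i\notin V_i$ for at most $n/16$ nodes.

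If $T$ heavy words were independent, their span $W$ would satisfy
$$\sum_i\dim W_i\le0.06\,nT+nT/16<nT/8,$$
contrary to (B). So there are at most $2^T$ heavy words, and each contributes at most one to (1).

Choose disjoint sets $I_1,I_2\subseteq J'$ of size $r$. A word that is not heavy has $|\widehat A_i(\lambda_i)|<1/2$ for at least $n/16-n/64-3r-1\ge n/32$ indices in $J'\setminus(I_1\cup I_2)$. Restriction to either $I_1$ or $I_2$ is a bijection on $\mathcal C^\perp$. By Cauchy–Schwarz and Parseval, these words contribute at most
$$2^{-n/32}\sum_\lambda\prod_{i\in I_1\cup I_2}|\widehat A_i(\lambda_i)|\le2^{-n/32}\prod_{i\in I_1\cup I_2}\delta_i^{-1/2}\le2^{-n/32+rT/100}\le1 .$$
This proves (1).

**Step 3: Success probability.** Expand the indicators of $\{y+u\}$ and of the sets $A_i$ in characters, and average over $\mathcal C$. For a good box $A$ in the partition belonging to $y$,
$$\Pr[y,A\mid u]=2^{-\alpha}\prod_{i\ne s}\delta_i\sum_{\lambda\in\mathcal C^\perp}(-1)^{\lambda_s\cdot(y+u)}\prod_{i\ne s}\widehat A_i(\lambda_i)\le(2^T+1)\,2^{-\alpha}\prod_{i\ne s}\delta_i .$$
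Each pair $(y,A)$ is correct for at most one $u$. The weights $2^{-\alpha}\prod_i\delta_i$ sum to one over all pairs. Hence the success probability is at most $1/4+(2^T+1)/|U|$. This is below $2/3$ because $|U|>\alpha>2^{4T}$, a contradiction. ∎

The next converse holds for every linear MDS code, with any $n$, $r$, $\alpha$ and $t$.

**Theorem 5 (Quantum converse).** *Let $Q$ be a positive integer with $32Q\le|U|$. In any one-round entanglement-assisted update protocol with error at most $1/3$, fewer than $21Q^2r$ helpers have $D_i^2\le Q$. This holds even if the stale node shares the entanglement.*

*Proof.* Otherwise, choose a set $J$ of $20Q^2r$ such helpers. At least $r$ nodes lie outside $J$. By teleportation and dilation, we may assume that each helper in $J$ makes a projective measurement with $Q$ outcomes and sends the outcome $o_i$. Merge all other helpers with the stale node. Let $|\Psi\rangle$ be the shared state, taken pure.

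**Step 1: Shares in superposition.** Place the shares in registers, in the state
$$|\mathcal C|^{-1/2}\sum_{c\in\mathcal C}|c_s-u\rangle\bigotimes_{i\ne s}|c_i\rangle=|\mathcal C^\perp|^{-1/2}\sum_{\lambda\in\mathcal C^\perp}\omega^{\lambda_s\cdot u}\bigotimes_i|\hat\lambda_i\rangle,$$
where $|\hat v\rangle=q^{-\alpha/2}\sum_x\omega^{v\cdot x}|x\rangle$. The protocol uses these registers only as controls, so its output has the same law as on the uniform instance. After helper $i\in J$ has produced $o_i$, measure its share register in the Fourier basis, with result $g_i$. This does not affect the output.

Let $\phi_{o,g,\lambda}$ be the unnormalized vector obtained from $|\mathcal C^\perp|^{-1/2}\bigotimes_i|\hat\lambda_i\rangle\otimes|\Psi\rangle$ under the outcomes $(o,g)$. The squared norms of these vectors form a probability distribution on triples $(o,g,\lambda)$. For fixed $(o,g)$ the vectors are orthogonal, since the untouched registers outside $J$ determine $\lambda$.

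**Step 2: A short list for $\lambda$.** Fix $\lambda$ and process $J$ in order. Just before helper $i$ acts, the normalized conditional state $\psi$ is fixed by $\Pi=|\hat\lambda_i\rangle\langle\hat\lambda_i|$. Let $P_1,\dots,P_Q$ be the helper's projectors, controlled on its share. The standard pinching estimate gives
$$\Pr[g_i=\lambda_i\mid\text{earlier outcomes}]=\sum_j\|\Pi P_j\psi\|^2\ge\frac1Q\Big\|\Pi\sum_jP_j\psi\Big\|^2=\frac1Q .$$

Let $\mathcal L(g)$ be the set of dual words that agree with $g$ in at least $|J|/(2Q)$ positions. By the Chernoff bound,
$$\Pr[\lambda\notin\mathcal L(g)]\le e^{-|J|/(8Q)}<1/10.$$
Distinct dual words agree in fewer than $r$ positions. If $\mathcal L(g)$ contained $4Q$ words, inclusion–exclusion would give $|J|\ge2|J|-8Q^2r$, which is false. So $|\mathcal L(g)|<4Q$.

**Step 3: Success probability.** For each $(o,g)$, split the vector $\sum_\lambda\omega^{\lambda_s\cdot u}\phi_{o,g,\lambda}$ as $\psi_u'+\psi_u''$, where $\psi_u'$ collects the terms in $\mathcal L(g)$. By Cauchy–Schwarz,
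$$|\psi_u'\rangle\langle\psi_u'|\preceq4Q\sum_\lambda|\phi_{o,g,\lambda}\rangle\langle\phi_{o,g,\lambda}|,$$
and the right side does not depend on $u$. Apply the decoding measurement, average over $u$, and sum over $(o,g)$. The vectors $\psi'_u$ give at most $4Q/|U|\le1/8$. By orthogonality, the vectors $\psi''_u$ have total squared norm below $1/10$. The success probability is therefore at most $2(1/8+1/10)<2/3$, a contradiction. ∎

*Proof of Theorem 1.* Use the code of Theorem 3, for which $\log\alpha=4T+1$ and $k=(1-o(1))n$. Since $|U_1|\le B+1\le2^{6T+2}$, Lemma 1 and Theorem 4 give the classical order $\Theta(nT)$.

Property (A) gives the quantum upper bound. For the lower bound, apply Theorem 5 with $Q=\lfloor T/10\rfloor$. Then $21Q^2r\le n/2$, so the bandwidth is at least $(n/4)\log Q$. ∎

## 7 Discussion

### 7.1 Mechanism: Phase Queries Instead of Pauli Encoding

A helper that only applies Pauli operators to the qudits it sends could send their exponents instead, at two symbols per qudit. Such protocols gain at most a factor of two. In Lemma 2, a register of dimension $D$ can acquire $D$ independent phases, so the same simulation can cost $D$ symbols rather than $2\log D$ bits.

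Quantum channels are not essential. Suppose the stale node holds an extra register $|\lambda_s\rangle$ of the shared state. Each helper can then measure its register in a Fourier basis and send the outcome. The outcomes multiply each branch by a known phase, which the stale node removes. This gives the same upper bounds with classical messages.

### 7.2 Extension to Repair

We now prove Theorem 2. Since the number of stripes is unrestricted, we replace (B) by a rank inequality valid in every dimension. Reset the notation to
$$Z=\{0,1\}^a,\qquad L=a-1,\qquad r=2^a .$$
A *type* is a map $h:Z\to[2L]$. Its $L\times Z$ matrix $F_h$ has a one at $(h(z),z)$ when $h(z)\le L$, and zeros elsewhere.

**Lemma 5 (Specialization).** *Suppose a matrix has polynomial entries of degree at most $\Delta$, and has rank $G$ over the field of rational functions. If the variables are drawn independently and uniformly from a finite set $S$ of scalars, the expected rank is at least $(1-\Delta/|S|)G$.*

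*Proof.* Take a nonzero $G\times G$ minor, of degree at most $\Delta G$. At a point where the matrix has rank $\rho$, constant row operations make $G-\rho$ rows of this submatrix vanish. So the minor vanishes there to order at least $G-\rho$. The average order of vanishing of a nonzero polynomial on the grid is at most its degree divided by $|S|$ [19]. ∎

Multiplicities are used in this way in [20]. The next lemma is the main linear-algebraic step.

**Lemma 6 (Random types dominate).** *Let $E$ be a finite-dimensional $\mathbb F_q$-space and $W\subseteq E^Z$ a subspace. For every matrix $F$ over $\mathbb F_q$ with columns indexed by $Z$ and at most $2L$ rows,*
$$\dim F(W)\le20\,\mathbb E_h\dim F_h(W),$$
*where $h$ is a uniform type.*

*Proof.* Adjoin indeterminates $\xi_z$ for $z\in Z$, and extend scalars in $W$ and $E$. For a partial map $g:D\to[L]$ with $D\subseteq Z$, define $M_g:W\to E^L$ by
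$$(M_gw)_j=\sum_{z:\,g(z)=j}\xi_zw_z .$$
Let $G(g)$ be its rank. This rank cannot decrease when $g$ is extended. Let $E_j\subseteq E$ consist of the vectors that, placed in coordinate $j$ with zeros elsewhere, lie in the image of $M_g$. Then $\sum_j\dim E_j\le G(g)$.

**Step 1: One more point.** For $z\notin D$, let $d_{z,j}$ be the rank of the map $\ker M_g\to E/E_j$ given by $w\mapsto w_z$. We claim that
$$d_{z,j}\le G(g\cup\{z\mapsto j\})-G(g).$$
The extended map is $M_g+\xi_zM'$, where $M'$ places $w_z$ in coordinate $j$. Choose bases, not involving $\xi_z$, in which $M_g=\operatorname{diag}(I,0)$. The lower right block of $M'$ is the induced map from the kernel to the cokernel of $M_g$, so it has rank $d_{z,j}$. Hence some minor of $M_g+\xi_zM'$ of order $G(g)+d_{z,j}$ has a nonzero coefficient of $\xi_z^{d_{z,j}}$. This proves the claim.

**Step 2: Matrices vanishing on $D$.** Let $F'$ have at most $2L$ rows, with zero columns on $D$. The subspace
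$$\{w\in\ker M_g:\ w_z\in E_j\text{ for all }z\notin D\}$$
has codimension at most $G(g)+\sum_{z\notin D}d_{z,j}$ in $W$. Its image under $F'$ has dimension at most $2L\dim E_j$. Averaging over $j\in[L]$ gives
$$\dim F'(W)\le3G(g)+\sum_{z\notin D}\mathbb E_j\big[G(g\cup\{z\mapsto j\})-G(g)\big]. \tag{2}$$

**Step 3: A random domain.** Put each $z$ in $D$ independently with probability $p$, with a uniform value $g(z)$. Let $f(p)=\mathbb E\,G(g)$, a nondecreasing polynomial on $[0,1]$ with $f(0)=0$. Differentiating the product measure shows that the sum in (2) has expectation $(1-p)f'(p)$. By the mean value theorem, some $p\in(0,1/2)$ has $f'(p)\le2f(1)$. For this $p$, the right side of (2) has expectation at most $5f(1)$.

Since $p<1/2$, we can couple two such partial maps so that their domains $D,D'$ are disjoint. Split $F$ into its columns outside $D$ and its columns in $D$. The first part vanishes on $D$ and the second on $D'$. Applying (2) to both gives $\dim F(W)\le10f(1)$.

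Finally, take $p=1$ and substitute uniform values $\xi_z\in\{0,1\}$. Then $M_g$ has the law of $F_h$ on $W$. Lemma 5 gives $f(1)\le2\,\mathbb E_h\dim F_h(W)$. ∎

To handle nonlinear protocols we use the following result. For independent random variables in a finite abelian group, let $d[X;X']=H(X-X')-\frac12H(X)-\frac12H(X')$.

**Polynomial Freiman–Ruzsa theorem** (Gowers, Green, Manners and Tao [11, Theorem 1.3]). *There is an absolute constant $C_0$ such that, for any $X,X'$ in a finite $\mathbb F_q$-space with $q$ prime, some subspace $N$ satisfies $d[X;R_N]\le C_0q^3\,d[X;X']$. Here $R_N$ is uniform on $N$.*

*Proof of Theorem 2.* **Step 1: The code.** Set
$$\kappa=(2L)^{2^a}(q-1),\qquad \nu=\lceil4C_0q^3\kappa\rceil,\qquad k=2^{\nu+1}\kappa .$$
There are $k$ *main* nodes $(j,h,x)$, where $j\in[2^{\nu+1}]$, $h$ is a type, and $x\in\mathbb F_q^*$. The $\kappa$ nodes with the same $j$ form a *group*. There are also the node $s$ and $r-1$ *extra* nodes.

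Let $K$ be a finite extension of $\mathbb F_q$ with $|K|>ra2^n$. Each node has an $a\times ra$ matrix $P_i$ over $K$, whose first $2^a$ columns are indexed by $Z$. The code is
$$\Big\{c\in(K^a)^n:\ \sum_iP_i^{\mathsf T}c_i=0\Big\},$$
and its dual words are $(P_iw)_i$.

Call a matrix *admissible* if its upper left $L\times2^a$ block is zero. Let $F_*$ be the $a\times Z$ matrix whose column $z$ is the vector $z$. Define
$$P_s=(F_*\mid0),\qquad P_{j,h,x}=\begin{pmatrix}F_h&0\\0&0\end{pmatrix}+\sum_{e=1}^rx^eG_{j,h,e},$$
with all $G_{j,h,e}$ admissible. Extra nodes receive admissible matrices.

We choose the free entries to make the code MDS. Fix $r$ nodes. By Vandermonde interpolation, the entries outside the upper left block can be prescribed independently at each of them other than $s$. In particular, the last rows are entirely free. The rows of $F_*$ are independent. So we can use the rows of $P_s$, if present, together with some last rows, to obtain $2^a$ rows $(v\mid0)$ whose vectors $v$ form a basis of $K^Z$. Let the right parts of the remaining $ra-2^a$ rows form an identity matrix. The stacked matrix is then invertible.

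Thus each of the at most $2^n$ determinants is a nonzero polynomial of degree at most $ra$. Some choice over $K$ makes all of them nonzero, and we fix it.

**Step 2: The quantum protocol.** Multiply an $\mathbb F_q$-basis of $K$ by $1,2,\dots,2^{\lceil\log q\rceil-1}$. This gives a set $\Omega$ of size at most $2\log|K|$ whose subset sums cover $K$. For each $\sigma\in K^a$, fix a representation $\sigma=\sum_{\gamma\in\Omega}\gamma z^{(\gamma)}$ with $z^{(\gamma)}\in Z$, and put
$$w=\Big(\sum_{\gamma\in\Omega}\gamma\,\delta_{z^{(\gamma)}},\ 0\Big).$$
Then $P_sw=\sigma$. Each $F_h$ has at most $a$ distinct columns. So at any other node, the first $L$ entries of $P_iw$ take at most $a^{|\Omega|}$ values, and the last entry takes at most $|K|$.

By Lemma 2, each helper sends at most $(2\log a+1)\log|K|$ qubits per stripe, while it stores $a\log|K|$ bits. Since $n-1\le2k$, this is the upper bound in part 1.

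**Step 3: A rank bound in every group.** After interleaving, the matrices act on vectors with entries in $E=K^\ell$. Let $W\subseteq E^{ra}$ be any $\mathbb F_q$-subspace, and put $\rho_i=\log|P_iW|$.

For fixed $j,h$, the $\mathbb F_q$-linear map $P_{j,h,x}|_W$ is a polynomial of degree at most $r$ in $x\in\mathbb F_q$. Its generic rank is at least its rank at $x=0$. Since $q-1\ge2r$, Lemma 5 shows that its average rank over $x\ne0$ is at least half its rank at $x=0$. Now apply Lemma 6 to $F_*$ and the projection of $W$ on $E^Z$. For every group,
$$\rho_s\le\frac{40}{\kappa}\sum_{i\in\text{group}}\rho_i . \tag{3}$$

**Step 4: From ranks to entropies.** Let $X_i\in E^a$ be independent random variables, one for each main node. Define their deficiencies $d_i=\alpha\log q-H(X_i)$, with average $\bar d$. Let $u\in E^a$ be independent of them, and put $Y=\sum_iP_i^{\mathsf T}X_i$. We claim that
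$$I(u;\,Y+P_s^{\mathsf T}u)\le121\,\bar d. \tag{4}$$

By Markov's inequality, we can choose $2^\nu$ groups, each of total deficiency at most $2\kappa\bar d$. A group contains at least $r$ nodes, and any $r$ nodes give an invertible stacked matrix. Hence the contribution of each chosen group to $Y$ has entropy at least $\log|E^{ra}|-2\kappa\bar d$.

Add these contributions along a complete binary tree of depth $\nu$. From the leaves to the root, the average entropy of a level rises by at most $2\kappa\bar d$ in total. So some sibling sums $A,A'$ satisfy
$$d[A;-A']=H(A+A')-\tfrac12H(A)-\tfrac12H(A')\le2\kappa\bar d/\nu .$$
The polynomial Freiman–Ruzsa theorem gives a subspace $N$ with $2d[A;R_N]\le\bar d$. Now
$$2d[A;R_N]=\big(H(A+R_N)-H(A)\big)+H(A\bmod N),$$
and both terms are nonnegative. Each is therefore at most $\bar d$.

Take $W=N^\perp$. By duality, the map $v\mapsto P_i^{\mathsf T}v\bmod N$ has an image of size $2^{\rho_i}$. For every node $i$ contributing to $A$,
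$$\rho_i-d_i\le H(P_i^{\mathsf T}X_i\bmod N)\le H(A\bmod N)\le\bar d .$$
Average this over one group contributing to $A$ and apply (3). We get $\rho_s\le120\,\bar d$.

Since $Y-A$ is independent of $(A,u)$, data processing gives
$$\begin{aligned}I(u;Y+P_s^{\mathsf T}u)&\le H(A+P_s^{\mathsf T}u)-H(A)\\&\le H(A+P_s^{\mathsf T}u+R_N)-H(A)\\&\le\rho_s+H(A+R_N)-H(A)\le121\,\bar d .\end{aligned}$$

**Step 5: The classical bound.** Consider a one-round protocol for any encoder and any $t\ge1$. Fix its randomness so that its error on the uniform instance is at most $1/3$. The main shares $X_i$ are independent and uniform.

Give the stale node the extra shares for free. By the MDS property, knowing these and $y$ is equivalent to knowing
$$P_s^{\mathsf T}y+\sum_{i\text{ extra}}P_i^{\mathsf T}c_i=-(Y+P_s^{\mathsf T}u).$$
Let $\tau$ be the messages of the main nodes, which are independent of $u$. Since $|U_t|\ge q>8$, Fano's inequality gives
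$$I(u;Y+P_s^{\mathsf T}u\mid\tau)\ge\tfrac23\log|U_t|-1\ge\tfrac13\log|U_t| .$$

Given $\tau$, the $X_i$ remain independent. Their expected total deficiency is $H(\tau)$, which is at most the bandwidth. Applying (4) for each value of $\tau$ shows that the bandwidth is at least $k\log|U_t|/363$. This proves both lower bounds, with $t=\alpha$ for repair.

**Step 6: Fewer changed symbols.** Let $\alpha_0=\alpha/\ell$, and assume $\ell\ge q^{\alpha_0}$. Choose a systematic encoder in which $s$ is a systematic node, with $c_s=Mm_s$ for a uniform invertible matrix $M$. Then $U_t$ is the image of a Hamming ball under $M$, and its size does not depend on $M$.

Let $\ell_t$ be the least integer with $q^{\alpha_0\ell_t}\ge|U_t|^3$, capped at $\ell$. For $1\le t\le\alpha$, projection on the first $\ell_t$ stripes fails to be injective on $U_t$ with probability at most $1/|U_t|\le q^{-t}$. These probabilities sum to less than one, so one $M$ works for all $t$.

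The helpers repair the first $\ell_t$ stripes by Step 2, which determines $u$. Since $|U_t|>\ell\ge q^{\alpha_0}$, those stripes hold at most $4\log|U_t|$ bits per node. This gives the upper bound in part 2. ∎

### 7.3 Scope

Both separations compare classical and quantum protocols on the same code. They do not compare the best classical code with the best quantum-assisted code. The codes are array codes over fields much smaller than the prime $q>\lceil\alpha/2\rceil k$ assumed in [2]. The length in Theorem 2 is triply exponential in $a$, so that theorem is not a practical proposal.

Some restriction on the parameters is unavoidable. By Lemma 1 and Theorem 5, if $n/r\ge|U|^\varepsilon$ for fixed $\varepsilon\in(0,1]$ and $|U|$ is large, the gain is $O(1/\varepsilon)$ for every linear MDS code.

## 8 Conclusion

Superdense coding does not limit what entanglement can save in maintaining an MDS code. On suitable codes, and with all other nodes helping, the download per helper for a single-bit update falls from $\Theta(\log\alpha)$ to $\Theta(\log\log\alpha)$. One-round repair of a designated node can become cheaper by any prescribed factor, at every interleaving depth.

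Three questions remain open: (1) whether one MDS code can have an arbitrarily large repair gain at every node; (2) whether Reed–Solomon codes admit an unbounded gain; (3) how fast the largest repair gain grows with $n$.

## References

[1] P. Nakkiran, N. B. Shah, K. V. Rashmi. Fundamental limits on communication for oblivious updates in storage networks. arXiv:1409.1666.

[2] S. Dubey. Quantum entanglement halves the oblivious update bandwidth. arXiv:2605.19248.

[3] L. Hu, M. Nomeir, A. Aytekin, S. Ulukus. Breaking the storage-bandwidth tradeoff in distributed storage with quantum entanglement. arXiv:2601.10676.

[4] L. Hu, M. Nomeir, A. Aytekin, S. Ulukus. Simultaneously minimizing storage and bandwidth under exact repair with quantum entanglement. arXiv:2605.12455.

[5] N. Prakash, M. Médard. Communication cost for updating linear functions when message updates are sparse: connections to maximally recoverable codes. arXiv:1605.01105.

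[6] V. Guruswami, M. Wootters. Repairing Reed–Solomon codes. *IEEE Trans. Inf. Theory*, 2017.

[7] R. Con, I. Tamo. Nonlinear repair of Reed–Solomon codes. arXiv:2104.01652.

[8] H. Sun. Capacity meets the four subspace problem: distributed linear computation and the cross-ratio. arXiv:2610.42023.

[9] F. Benhamouda, A. Degwekar, Y. Ishai, T. Rabin. On the local leakage resilience of linear secret sharing schemes. CRYPTO 2018.

[10] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. arXiv:1809.09063.

[11] W. T. Gowers, B. Green, F. Manners, T. Tao. Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244.

[12] Y. Yao, S. A. Jafar. The capacity of classical summation over a quantum MAC with arbitrarily distributed inputs and entanglements. arXiv:2305.03122.

[13] E. Bernstein, U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.

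[14] H. Buhrman, W. van Dam, P. Høyer, A. Tapp. Multiparty quantum communication complexity. arXiv:quant-ph/9710054.

[15] A. Chakraborty, M. Banik, R. de Wolf. Exponential advantage of multipartite entanglement over quantum communication with applications to bounded-storage cryptography. arXiv:2607.27957.

[16] Y. Yao, S. A. Jafar. Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance. arXiv:2606.05412.

[17] N. H. Katz, T. Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Math. Res. Lett.*, 1999.

[18] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

[19] Z. Dvir, S. Kopparty, S. Saraf, M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 2013.

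[20] A. Cohen, G. Moshkovitz. Structure vs. randomness for bilinear maps. STOC 2021.
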